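# Estimating Row-Permuted Bivariate Isotonic Matrices at the Minimax Rate in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $n\times n$ bivariate isotonic matrix whose rows are in an unknown order, from $\Theta(n^2)$ noisy entries. Liu and Moitra (2020) obtained average squared error $n^{-1+o(1)}$ in time $n^{2+o(1)}$. Pilliat, Carpentier and Verzelen (2023) reduced the error to $n^{-1}\mathrm{polylog}(n)$ with an algorithm that takes roughly cubic time.

We give an algorithm with error $O(n^{-1})$ and running time $O(n^2)$. Both bounds are optimal up to constants. The result extends to rectangular matrices and sparse samples. It also holds without assuming the model: for an arbitrary matrix, the error is at most $1+\epsilon$ times that of the best approximation in the model, plus $O_\epsilon(n^{-1})$.

**Keywords:** shape constraints, unknown permutation, crowd-sourcing, minimax rate, oracle inequality

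## 1. Introduction

### 1.1. Background

Suppose a platform audits $n$ workers on $d$ tasks. Worker $i$ solves task $j$ with probability $M_{ij}$, and we want to learn $M$ from the outcomes on random worker–task pairs. Shah et al. (2016) proposed assuming only that workers can be ordered by ability and tasks by easiness. In these orders $M$ is *bivariate isotonic*, meaning that all rows and columns are nondecreasing. Audit tasks often have a known order of difficulty, and then only the row permutation is hidden.

Take $d=n$ and $\Theta(n^2)$ observations, and measure error by $n^{-2}\|\widehat M-M\|_F^2$. No estimator beats order $n^{-1}$. Least squares comes within logarithmic factors of this, but it optimizes over all permutations. Mao et al. (2020) achieved $\widetilde O(n^{-3/4})$ in polynomial time. The first main theorem of Liu and Moitra (2020) improved this to $n^{-1+o(1)}$, in time $n^{2+o(1)}$.

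The best guarantee to date is due to Pilliat et al. (2023), who come within polylogarithmic factors of the minimax risk for all aspect ratios and sampling rates. In the square case their ranking procedure uses order $\log^8n$ copies of the matrix, loses a further factor $\log^{11}n$, and takes time $\widetilde O(n^3)$. The guarantees in both of these papers assume that $M$ satisfies the shape constraint exactly.

**Question.** *Must an efficient estimator lose more than a constant factor over the minimax risk? And must it rely on the model being exactly right?*

### 1.2. Our Results

The answer to both questions is no. Our first result removes both $o(1)$ terms from Theorem 1 of Liu and Moitra (2020).

**Theorem 1.** *Let $M\in[0,1]^{n\times n}$ be bivariate isotonic up to a permutation of its rows. From $\Theta(n^2)$ Bernoulli observations, a randomized algorithm computes in time $O(n^2)$ a matrix $\widehat M$ with*
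$$\mathbb E\Big[\frac1{n^2}\|\widehat M-M\|_F^2\Big]\le \frac Cn .$$

This is a special case of an oracle inequality. Let $\mathsf{Row}_{n\times d}$ be the set of matrices in $[0,1]^{n\times d}$ that are bivariate isotonic up to a row permutation.

**Theorem 2.** *Fix $\epsilon\in(0,1]$. Given $1\le N\le nd$ noisy observations of an arbitrary $M\in[0,1]^{n\times d}$, a randomized algorithm computes in time $O_\epsilon(nd)$ a matrix $\widehat M$ with*
$$\frac{\mathbb E\|\widehat M-M\|_F^2}{nd}\le(1+\epsilon)\min_{M^\circ\in\mathsf{Row}_{n\times d}}\frac{\|M^\circ-M\|_F^2}{nd}+C_\epsilon\Big(\frac nN+\frac1{\sqrt N}\Big).$$

The last term is minimax optimal up to a constant whenever $n\le N\le n^4$ (Remark 13). The estimate need not lie in the model, but it can be converted into a ranking.

**Corollary 3.** *Let $M\in\mathsf{Row}_{n\times d}$, and let $A$ be $M$ with its rows sorted. In time $O(nd)$ we can find an ordering $\hat\pi$ of the rows such that the reordered matrix satisfies $\frac1{nd}\mathbb E\|M_{\hat\pi}-A\|_F^2=O(n/N+1/\sqrt N)$.*

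Liu and Moitra also treat square matrices with both orders unknown, and we do not improve that result. We do reach the minimax rate with both orders unknown when there are enough workers per task.

**Corollary 4.** *Fix $\alpha>0$, and let $d\le n^{3/4-\alpha}$ and $N\le nd$. If $M$ is bivariate isotonic up to permutations of both its rows and its columns, it can be estimated in polynomial time with average squared error $O_\alpha(n/N)$.*

## 2. Problem Setup

Write $\mathsf{BISO}$ for the bivariate isotonic matrices in $[0,1]^{n\times d}$ and $\mathsf{Row}$ for $\mathsf{Row}_{n\times d}$. Each $M\in\mathsf{Row}$ has a unique *sorted version* in $\mathsf{BISO}$. We write $M_s$ for row $s$ and $M_I$ for the submatrix on a set $I$ of rows. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The symbol $\lesssim$ hides only absolute constants.

Running times count exact operations on real numbers, including rounding and draws from standard distributions.

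### 2.1. Sampling Model

The observations are independent. Each consists of a uniformly random position $(i,j)$ and a value $y=M_{ij}+z$. The law of $z$ may depend on $(i,j)$ and satisfies $\mathbb Ee^{tz}\le e^{t^2/2}$ for all $t$. This includes Bernoulli observations.

We make two reductions. First, draw $N'\sim\mathsf{Poi}(N/2)$ and keep the first $N'$ observations. If $N'>N$, which has probability at most $2/N$, output zero. At this cost in average error, we may assume that the entries are observed independent $\mathsf{Poi}(\lambda)$ numbers of times, where $\lambda=N/(2nd)$.

Second, append all-ones rows and columns until $n$ and $d$ are powers of two, and simulate their observations at the same intensity. This does not increase the distance to $\mathsf{Row}$. From now on $n$ and $d$ are powers of two.

A *noisy copy* of a matrix is that matrix plus independent, centered, $O(1)$-sub-Gaussian entries. For a power of two $b\le d$, the *aligned $b$-intervals* are $\{1,\dots,b\},\{b+1,\dots,2b\},\dots$. Let $\mathrm{Av}_b$ average each row over these intervals. We identify matrices in its range with $n\times(d/b)$ matrices, which divides squared norms by $b$.

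A batch of observations of intensity $1/b$ gives a noisy copy of the $n\times (d/b)$ matrix $\mathrm{Av}_bM$. For each row and aligned interval, take the first observed value divided by $1-e^{-1}$, or zero if there is none.

## 3. Technical Overview

### 3.1. Understanding the Logarithmic Barrier

Earlier algorithms sort the rows and then run isotonic regression. Logarithms enter at each stage. Comparisons are certified by a union bound, the data are split evenly among the levels of a sorting tree, and the analysis picks one of logarithmically many scales. Even the standard bound for the final regression has logarithmic factors (Chatterjee et al., 2018).

We certify no comparisons. Instead we design a step that takes any estimate and three noisy copies of $M$, and shrinks the squared error by a constant factor at an additive cost of $O(n+\sqrt{nd})$. We run it a constant number of times on each of $\mathrm{Av}_dM,\mathrm{Av}_{d/2}M,\dots$. The data and time needed at these resolutions form geometric series.

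### 3.2. Our Method for Refining an Estimate

Suppose $M\in\mathsf{Row}$ has sorted version $A$. We round the current estimate into the model and relabel the rows so that the result $B$ is bivariate isotonic. Then
$$M-B=(A-B)+(M-A).$$
The first term is nearly constant on each of $O(\sqrt{nd})$ rectangles that can be computed from $B$. Averaging therefore recovers it.

The second term comes from misplaced rows. We group consecutive rows of $B$ into blocks of squared diameter about $v$. Within a block, the errors of squared size about $v$ are close to a low-rank matrix whose rows lie in a known subspace. A spectral method finds this matrix at a cost that decays polynomially in $v$, so we can afford all scales at once.

Both claims must hold with an error much smaller than $\|M-B\|$, although we know only $B$. They follow from one observation (Lemma 8). If a monotone sequence leaves the range that $B$ takes on a wide margin around an interval, then it disagrees with $B$ throughout that margin.

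Several ingredients come from earlier work.

- Applying a spectral method to aggregated columns within a block of rows is due to Liu and Moitra (2020).
- Choosing the columns from neighboring blocks, and merging adjacent columns under sparse sampling, appear in Pilliat et al. (2023). That paper also debiases its spectral step with independent copies. Related envelopes are used by Pilliat et al. (2024) and Graf et al. (2024).
- Adaptive dyadic partitions go back to Birman and Solomyak (1967); see also Cohen et al. (1999).
- Improving a monotone estimate by sorting is studied by Chernozhukov et al. (2009), and our schedule of resolutions is that of full multigrid methods.

## 4. Basic Definitions

**Definition 5.** For an integer interval $I=[p,q]$ and an integer $K\ge1$, let $I^K=[p-K|I|,\,q+K|I|]$. For a function $f$ and a set $S$, let $\mathrm{osc}_S(f)=\max_Sf-\min_Sf$. Throughout, $\mathcal E=n+\sqrt{nd}$.

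**Definition 6.** A nondecreasing sequence in $[0,1]$ is extended to $\mathbb Z$ by $0$ on the left and $1$ on the right. A matrix $B\in\mathsf{BISO}$ is extended to $\mathbb Z^2$ by $0$ if either index is at most $0$, and by $1$ elsewhere outside the grid. Both extensions are monotone.

We use three elementary facts.

**(F1)** Sorting two vectors does not increase their distance, and it preserves a coordinatewise inequality between them. In particular, if $M\in\mathsf{Row}$ has sorted version $A$ and $B\in\mathsf{BISO}$, then $\|A-B\|\le\|M-B\|$.

**(F2)** If $x\le y\le z$ coordinatewise, then $\|z-x\|^2\ge\|z-y\|^2+\|y-x\|^2$.

**(F3)** If $\varphi$ has mean $\mu$ on $J$, then
$$\sum_{j\in J}(\varphi_j-\mu)^2=\sum_{j\in J}\varphi_j(\varphi_j-\mu)\le\min\Big\{|J|\,\mathrm{osc}_J(\varphi)^2,\ \mathrm{osc}_J(\varphi)\sum_{j\in J}|\varphi_j|\Big\}.$$
In particular, averaging a nondecreasing vector in $[0,1]^d$ over disjoint intervals of length at most $u$ moves it by at most $\sqrt u$.

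## 5. Algorithms

### 5.1. Meta Algorithm

The integer $h$ below depends only on $\epsilon$.

**Algorithm 1: Meta Algorithm**

1. Let $b_0$ be the least power of two that is at least $6h/\lambda$. If $b_0>d$, output zero.
2. By Poisson thinning, form $3h$ independent batches of intensity $1/b$ for each power of two $b\in[b_0,d]$. Their total intensity is at most $\lambda$.
3. Set $H=0$. For $b=d,d/2,\dots,b_0$, view $H$ as an $n\times(d/b)$ matrix and apply REFINE to it $h$ times, each time with three fresh noisy copies of $\mathrm{Av}_bM$.
4. Output $H$ as an $n\times d$ matrix.

Most of the analysis goes into the following guarantee.

**Proposition 7.** *For each $\epsilon\in(0,1]$ there are constants $K$, $c\in(0,1)$ and $C_\epsilon$ with the following property. Let $H,M\in\mathbb R^{n\times d}$ be fixed. Given $H$ and three independent noisy copies of $M$, REFINE with parameter $K$ runs in time $O_\epsilon(nd)$ and returns $H^+$ such that, for every $M^\circ\in\mathsf{Row}$,*
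$$\mathbb E\|H^+-M\|^2\le(1-c)\|H-M\|^2+c(1+\epsilon)\|M^\circ-M\|^2+C_\epsilon\mathcal E .$$

### 5.2. Partitioning

**Goal:** Given $B\in\mathsf{BISO}$ and a power of two $K$, PARTITION$(B,K)$ finds a small number of rectangles on which every bivariate isotonic matrix near $B$ is almost constant.

**Description:** For a rectangle $Q=I\times J$, let $\omega(Q)$ be the oscillation of $B$ on $I^K\times J^K$ if $|I|>1$, and on $I\times J^K$ if $|I|=1$. Put $\kappa=\max(1,n/d)$. Start from the whole grid. Whenever a rectangle has $|Q|\,\omega(Q)^2>\kappa$, split it by halving each side longer than one. Return the final rectangles.

### 5.3. Rounding

**Goal:** ROUND$(H)$ finds an approximately nearest point to $H$ in $\mathsf{Row}$.

**Description:** Clip the entries of $H$ to $[0,1]$ and round them to multiples of $1/d$. Sort every column and then every row. By (F1), the result $B^0$ lies in $\mathsf{BISO}$. Let $B^1$ be $B^0$ averaged over the rectangles of PARTITION$(B^0,1)$. For each row $i$, choose $a(i)$ to minimize
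$$\|H_i-B^1_a\|+\|B^1_a-B^0_a\|\tag{1}$$
over $a\in[n]$. Return the matrix with rows $B^0_{a(i)}$. Ordering these rows by $a(i)$ makes it bivariate isotonic.

### 5.4. Refinement

**Goal:** REFINE improves $H$ using independent noisy copies $Y,Y',Y''$ of $M$. Its parameter $K\ge2^{11}$ is a power of two.

Compute $B=\text{ROUND}(H)$. Relabel the rows of all matrices so that $B\in\mathsf{BISO}$, and undo the relabeling at the end. Let $\tau$ be the power of two in $[\mathcal E/n,2\mathcal E/n)$, and put
$$u_r=\tau r^6,\qquad v_r=\tau r^7 .$$
A *scale* is a power of two $r\ge K$ with $u_r\le d$. We run Steps 1–3 at every scale, writing $u=u_r$ and $v=v_r$.

#### Step 1

**Overview:** We group nearby rows of $B$ into blocks.

**Description:** Let $\bar B=\mathrm{Av}_uB$, viewed as an $n\times d$ matrix. Starting at the first unassigned row $s_I$, form the block $I$ of all $s\ge s_I$ with $\|\bar B_s-\bar B_{s_I}\|^2\le v$, and repeat. By (F2), the blocks are intervals and there are at most $1+d/v\le 2d/u$ of them. Let $I_+$ be the union of $I$ and its adjacent blocks.

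#### Step 2

**Overview:** For each block $I$ we divide the columns into clusters in two ways. The first controls the statistical cost and the second controls the running time.

**Description:**

*Envelope clusters.* Let $B^-$ and $B^+$ be the rows of the extended matrix $B$ at the two endpoints of $(I_+)^r$. Put $g=B^+-B^-\in[0,1]^d$ and $L_I=\sum_jg_j$. Scan the aligned $u$-intervals from left to right, closing a cluster as soon as its $g$-mass reaches $u$. There are at most $1+L_I/u$ clusters, each of mass less than $2u$.

*Grid clusters.* Let $w$ be the least power of two that is at least $\max(u,d^{1/4})$. Take the aligned $w$-intervals $J$, and cut those with $\mathrm{osc}_{J^r}(B_{s_I})>d^{-1/2}$ into aligned $u$-intervals.

Keep the division with fewer clusters, and let $D_I$ be their number. Let $W_I\subseteq\mathbb R^d$ be the space of vectors that are constant on each cluster. Let $\Phi_I$ be the $d\times D_I$ matrix whose columns are the normalized cluster indicators.

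#### Step 3

**Overview:** We find the main directions of the residual within $W_I$.

**Description:** Let
$$S_I=\big((Y'-H)_I\Phi_I\big)^{\top}\big((Y''-H)_I\Phi_I\big).$$
If $D_I<2r^2$, let $\widehat W_I=W_I$. Otherwise draw a standard Gaussian $D_I\times2r^2$ matrix $\Omega$, and let $\widehat W_I$ be the column space of $\Phi_I(S_IS_I^\top)^{\lceil\log_2D_I\rceil}S_I\Omega$. Let $P_I$ be the orthogonal projection onto $\widehat W_I$. For $s\in I$ we also write $P_{s,r}=P_I$.

#### Step 4

**Overview:** We form one candidate for each kind of error and average the two.

**Description:** Let $\mathcal L$ be the span of $H$ and the indicators of the rectangles of PARTITION$(B,K)$. Let $H^{(1)}=\Pi_{\mathcal L}Y$ be the orthogonal projection of $Y$ onto $\mathcal L$.

For each row $s$, put $y=Y_s-H_s$. Choose $\hat r$ to maximize $\|P_{s,r}y\|^2-u_r$ over all scales and the null option $r=0$, for which $P_{s,0}=0$ and $u_0=0$. Set $H^{(2)}_s=H_s+P_{s,\hat r}\,y$.

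Return $H^+=(H^{(1)}+H^{(2)})/2$.

## Appendix A. Margins and Partitions

### A.1. The Margin Lemma

**Lemma 8.** *Let $a,b\in[0,1]^k$ be nondecreasing. For an interval $I=[p,q]\subseteq[k]$, let $x_I$ be the Lebesgue measure of*
$$[a_p,a_q]\setminus[b_{p-K|I|},\,b_{q+K|I|}].$$
*For every family of disjoint intervals,*
$$\sum_I|I|\,x_I^2\le\frac2K\|a-b\|^2,\tag{2}$$
$$\sum_I|I|\,\mathrm{osc}_I(a)^2\le2\sum_I|I|\,\mathrm{osc}_{I^K}(b)^2+\frac4K\|a-b\|^2.\tag{3}$$

**Proof.** Let $U_I=(a_p,a_q]\cap(b_{q+K|I|},\infty)$. These sets are disjoint because $a$ is nondecreasing. For each of the $K|I|$ integers $t$ in the margin $(q,q+K|I|]$, we have $U_I\subseteq(b_t,a_t]$.

So for a fixed $t$, the sets $U_I$ whose margin contains $t$ have total measure at most $(a_t-b_t)_+$. Their squared measures sum to at most $(a_t-b_t)_+^2$. Summing over $t\in\mathbb Z$ gives
$$K\sum_I|I|\,|U_I|^2\le\sum_t(a_t-b_t)_+^2 .$$
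Symmetrically, the sets $V_I=[a_p,a_q)\cap(-\infty,b_{p-K|I|})$ satisfy $K\sum_I|I||V_I|^2\le\sum_t(b_t-a_t)_+^2$. The extensions of $a$ and $b$ agree outside $[k]$, and $x_I=|U_I|+|V_I|$. This proves (2). Then (3) follows from $\mathrm{osc}_I(a)\le\mathrm{osc}_{I^K}(b)+x_I$. ∎

### A.2. Partitioning Analysis

**Lemma 9.** *Let $m=\min(d,\sqrt{nd})$. PARTITION$(B,K)$ returns $O(Km)$ rectangles in time $O(Km)$. If $\Pi$ averages over these rectangles, then for every $A\in\mathsf{BISO}$,*
$$\|A-\Pi A\|^2\lesssim\frac{\|A-B\|^2}K+K\mathcal E .$$

**Proof.** Each test reads two corners of $B$, so for the first claim it suffices to count the rectangles that are split. A rectangle with one column has area $\kappa$ and is never split. Note that $\kappa=nd/m^2$.

*Split rectangles with one row.* These occur only if $d>n$. Then $\kappa=1$ and their width $w$ is at most $d/n$. In one row, the oscillations on the enlargements $J^K$ of the aligned $w$-intervals sum to at most $2K+1$. So at most $(2K+1)\sqrt w$ of these intervals are split. Summing over dyadic $w$ and over rows gives $O(Kn\sqrt{d/n})=O(Km)$.

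*Split rectangles with several rows.* Rescale the grid to $(0,1]^2$, and let $f(x,y)=B_{\lceil nx\rceil,\lceil dy\rceil}$ on $\mathbb R^2$. Each such rectangle becomes a dyadic square $Q$ whose side $\ell=\ell(Q)$ satisfies $\ell\,\omega(Q)>1/m$.

Fix a line $y=x+z$. The nondecreasing function $x\mapsto f(x,x+z)$ has a Stieltjes measure $\nu$ of mass one. Call a half-open dyadic interval $U\subset\mathbb R$ *heavy* if $|U|\,\nu(U)>2K/m$. The product $|U|\nu(U)$ at least doubles from an interval to its parent. Hence
$$\sum_{U\text{ heavy}}\frac1{|U|}=\int\sum_{U\text{ heavy},\,U\ni x}\frac{1}{|U|\,\nu(U)}\,d\nu(x)\le\frac mK.\tag{4}$$

Suppose the line meets a split square $Q$ at abscissa $x$. By monotonicity, the interval $[x-(K+1)\ell,\,x+(K+1)\ell]$ has $\nu$-mass at least $\omega(Q)>1/(m\ell)$. It is covered by two dyadic intervals of length $4K\ell$, so it meets a heavy interval $U$ of that length. Assign $Q$ to $U$.

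The squares assigned to $U$ all have side $|U|/(4K)$, and they meet the line at abscissas within $|U|/2$ of $U$. So there are $O(K)$ of them. By (4),
$$\sum_{Q\text{ meets the line}}\frac1{\ell(Q)}\lesssim K\sum_{U\text{ heavy}}\frac{4K}{|U|}\lesssim Km .$$
Integrate over $z\in[-1,1]$. Each square contributes exactly $2$, so there are $O(Km)$ split squares.

*Approximation.* Write $\Pi=\Pi_1\Pi_2$, where $\Pi_1$ and $\Pi_2$ average vertically and horizontally within each rectangle. Both are orthogonal projections, so
$$\|A-\Pi A\|^2=\|A-\Pi_1A\|^2+\|\Pi_1(A-\Pi_2A)\|^2\le\|A-\Pi_1A\|^2+\|A-\Pi_2A\|^2 .$$
The rectangles cut each column and each row into disjoint intervals. Apply (F3) and (3) to every column and row, omitting intervals of length one. This bounds the right side by
$$4\sum_Q|Q|\,\omega(Q)^2+\frac8K\|A-B\|^2 .$$
The sum over the final rectangles is $O(Km\kappa)$, and $m\kappa=\max(n,\sqrt{nd})\le\mathcal E$. ∎

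### A.3. Rounding Analysis

**Lemma 10.** *ROUND$(H)$ takes time $O(nd)$. For every $M^\circ\in\mathsf{Row}$, its output $\widetilde H$ satisfies*
$$\|\widetilde H-H\|\le2\|H-M^\circ\|+O(\sqrt{\mathcal E}).$$

**Proof.** Write $M^\circ_i=A_{\pi(i)}$ with $A\in\mathsf{BISO}$ and $\pi$ a permutation. By (F1), $\|B^0-A\|\le\|H-M^\circ\|+\sqrt n$. By Lemma 9, $\|B^1-B^0\|\lesssim\sqrt{\mathcal E}$. Comparing $a(i)$ with $\pi(i)$ in (1) gives
$$\|H_i-\widetilde H_i\|\le\|H_i-M^\circ_i\|+\|A_{\pi(i)}-B^0_{\pi(i)}\|+2\|B^1_{\pi(i)}-B^0_{\pi(i)}\| .$$
Minkowski's inequality gives the claimed bound.

For the running time, the rounded entries take at most $d+1$ values. One bucket sort of all entries therefore sorts all columns, and another sorts all rows. The $O(d)$ rectangles cut the rows into $O(d)$ strips, within each of which the rows of $B^1$ coincide. In each strip we keep only a row minimizing the second term of (1).

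For a fixed $i$, prefix sums of $H_i$ give each rectangle's contribution to $\langle H_i,B^1_a\rangle$ in constant time. One sweep through the strips, adding and removing these contributions, finds $a(i)$ in time $O(d)$. Finally, the rows are ordered by $a(i)$ with a bucket sort. ∎

## Appendix B. Block Differences

We now describe the error caused by misplaced rows. This section is deterministic. The blocks and the spaces $W_I$ are those built from $B\in\mathsf{BISO}$ in Steps 1 and 2.

**Lemma 11.** *Let $M^\circ\in\mathsf{Row}$ have sorted version $A$. Put $X=M^\circ-A$ and $G^2=\|M^\circ-B\|^2+K^8\mathcal E$. There are a matrix $\widetilde X$ and labels $r(s)$, each a scale or $0$, with the following properties.*

1. *If $r(s)=0$, then $\widetilde X_s=0$. For a block $I$ of scale $r$, the rows $\widetilde X_s$ with $s\in I$ and $r(s)=r$ span a subspace of $W_I$ of dimension at most $37r$.*
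2. $\|X-\widetilde X\|^2+\sum_su_{r(s)}\lesssim G^2/K$.
3. *At each scale $r$, the blocks containing a row labeled $r$ satisfy $\sum_ID_I\lesssim\mathcal E/r^4$.*

The proof occupies the rest of this section. We use $n\tau\le2\mathcal E$ and $d/\tau\le\mathcal E$. We also use that, at each scale, the intervals $I_+$ split into three families of disjoint intervals.

### B.1. Assigning Scales

Write $M^\circ_s=A_{\pi(s)}$ for a permutation $\pi$, and put
$$\rho_s=\|A_{\pi(s)}-B_s\|+\|A_{\pi(s)}-B_{\pi(s)}\|+\|A_s-B_s\| .$$
Both $\|X_s\|$ and $\|B_s-B_{\pi(s)}\|$ are at most $\rho_s$. Also $\rho_s^2\le9d$, and $\sum_s\rho_s^2\le9G^2$ by (F1).

If $\rho_s^2\le\tau K^7$, set $r(s)=0$. These rows contribute at most $2K^7\mathcal E\le2G^2/K$ to $\|X\|^2$.

Otherwise let $r(s)$ be the least power of two $r$ with $\rho_s^2\le v_r$. Then $r>K$ and $v_r<128\rho_s^2$. So $u_r\le1152d/K\le d$, and $r$ is a scale. Moreover
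$$\sum_su_{r(s)}\le\frac{128}K\sum_s\rho_s^2\lesssim\frac{G^2}K.\tag{5}$$

### B.2. Removing Wide Envelopes

Fix a scale $r$. For $z>0$, let $\Lambda(z)$ be the sum of $|I_+|$ over the blocks with $L_I>z|I_+|$. We claim that
$$\Lambda(z)\le\min(3n,\,18rd/z).\tag{6}$$
The first bound is immediate. For the second, take a minimal subfamily of the corresponding intervals $(I_+)^r$ with the same union. It covers each integer at most twice. The number $L_I$ is the increase of the row sum of $B$ across $(I_+)^r$, and the total increase is $d$. So $\sum L_I\le2d$ over the subfamily, and the union has at most $(2r+1)\cdot2d/z$ elements. Each of these lies in at most three intervals $I_+$, which proves (6).

Call $I$ *wide* if $L_I>z_1|I_+|$, where $z_1=r^9d/n$. Reset to $0$ the label of every row labeled $r$ in a wide block. By (6), these rows contribute at most $18nr^{-8}v_r\lesssim\mathcal E/r$ to $\|X\|^2$. Over all scales this is $O(\mathcal E/K)$.

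The other blocks satisfy
$$\sum_{I\text{ not wide}}L_I\le\int_0^{z_1}\Lambda(z)\,dz\le3d+18rd\ln(r^9)\lesssim r^2d .$$
There are at most $2d/u_r$ blocks, and $D_I\le1+L_I/u_r$. Hence $\sum_{I\text{ not wide}}D_I\lesssim r^2d/u_r\le\mathcal E/r^4$, which is property 3.

### B.3. Approximation by Clusters

Fix a block $I$ of scale $r$ and a row $s\in I$ with $r(s)=r$. Write $u=u_r$ and $v=v_r$.

First, $\pi(s)\in I_+$. Otherwise a whole block would lie strictly between $s$ and $\pi(s)$. Its first row and the first row of the next block are at squared distance more than $v$ in $\bar B$. By (F2), this contradicts $\|\bar B_s-\bar B_{\pi(s)}\|^2\le\|B_s-B_{\pi(s)}\|^2\le v$.

Second, (F3) gives $\|B_s-B_{s_I}\|\le\sqrt v+2\sqrt u\le2\sqrt v$. Therefore
$$\|A_s-B_{s_I}\|\le3\sqrt v,\qquad\|A_{\pi(s)}-B_{s_I}\|\le3\sqrt v.\tag{7}$$

We now bound the distance from $X_s=A_{\pi(s)}-A_s$ to $W_I$.

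**Case 1: grid clusters.** Let $a$ be $A_s$ or $A_{\pi(s)}$. By (F3), averaging $a$ over the clusters of the cut intervals costs at most $u$ in squared norm. On the uncut intervals, (3) with parameter $r$ and (7) bound the cost by $2+(4/r)\cdot9v=2+36u$. Thus $\mathrm{dist}(X_s,W_I)^2\lesssim u$.

**Case 2: envelope clusters.** Clip $A_s$ and $A_{\pi(s)}$ coordinatewise to $[B^-,B^+]$. The results are still nondecreasing vectors in $[0,1]^d$. Let $\varphi$ be the clipped $A_{\pi(s)}$ minus the clipped $A_s$. Then $|\varphi|\le g$, and the oscillations of $\varphi$ on the clusters sum to at most $2$. So (F3) gives $\mathrm{dist}(\varphi,W_I)^2\le4u$.

The number $|X_{sj}-\varphi_j|$ is the measure of the part of the interval between $A_{sj}$ and $A_{\pi(s),j}$ that lies outside $[B^-_j,B^+_j]$. Since $s,\pi(s)\in I_+$, it is at most the quantity $x_{I_+}$ of Lemma 8 for column $j$ of $A$ and $B$, with parameter $r$. Call this quantity $x_{I_+,j}$. Applying (2) to each column and each of the three disjoint families gives
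$$\sum_I|I_+|\sum_jx_{I_+,j}^2\le\frac6r\|A-B\|^2\le\frac{6G^2}r.$$

Combining the two cases and summing over the blocks of scale $r$,
$$\sum_I\sum_{s\in I:\,r(s)=r}\mathrm{dist}(X_s,W_I)^2\lesssim\sum_{s:\,r(s)=r}u_r+\frac{G^2}r.\tag{8}$$

### B.4. Completing the Proof of Lemma 11

Fix a block $I$ of scale $r$. The vectors $A_s$ and $A_{\pi(s)}$, for $s\in I$ labeled $r$, form a chain in the coordinatewise order. By (7), its squared diameter is at most $36ru_r$.

Select the smallest vector of the chain. Then go up the chain, selecting a vector whenever its squared distance from the last selected one exceeds $u_r$. By (F2), at most $36r+1$ vectors are selected. Every vector of the chain is within $\sqrt{u_r}$ of a selected one.

To define $\widetilde X_s$, replace $A_{\pi(s)}$ and $A_s$ by such selected vectors, subtract, and project onto $W_I$. Set $\widetilde X_s=0$ for rows labeled $0$. Then property 1 holds, and for rows labeled $r$,
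$$\|X_s-\widetilde X_s\|\le\mathrm{dist}(X_s,W_I)+2\sqrt{u_r}.$$
Sum (8) over the powers of two $r\ge K$, use (5), and add the contributions of the rows labeled $0$. This gives property 2. ∎

## Appendix C. Refinement Analysis

Let $\Delta=M-H$. Since $H$ is fixed, so are $B$, the space $\mathcal L$, the blocks and the spaces $W_I$. The projections $P_I$ are random but independent of $Y$.

### C.1. Spectral Step Analysis

We use Theorem 1.2 of Halko et al. (2011). Let $S$ be a $D\times D$ matrix, let $2\le t\le D/2$, and let $\Omega$ be a standard Gaussian $D\times2t$ matrix. If $P$ projects onto the column space of $(SS^\top)^qS\Omega$, then
$$\mathbb E\|(\mathrm{Id}-P)S\|_{\rm op}\le\Big(1+4\sqrt{2D/(t-1)}\Big)^{1/(2q+1)}\sigma_{t+1}(S).\tag{9}$$
Here $\sigma_{t+1}$ is the $(t+1)$-st largest singular value. For $q=\lceil\log_2D\rceil$ the prefactor is $O(1)$.

We also use the standard net bound. If $Z$ is a random $a\times b$ matrix and $x^\top Zy$ is centered and $\beta$-sub-Gaussian for all unit vectors $x,y$, then $\mathbb E\|Z\|_{\rm op}\lesssim\beta\sqrt{a+b}$.

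**Lemma 12.** *Let $I$ be a block of scale $r$, and let $\Pi_I$ project onto $W_I$. Then*
$$\mathbb E\|\Delta_I(\Pi_I-P_I)\|_{\rm op}^2\lesssim\frac{\|\Delta_I\|^2+|I|}{r^2}+r^2D_I .$$

**Proof.** Put $t=r^2$, $D=D_I$, $k=|I|$ and $F=\Delta_I\Phi_I$. If $D<2t$, the left side is zero. Otherwise write $S=S_I=(F+Z')^\top(F+Z'')$. The matrices $Z'$ and $Z''$ are independent. Since $\Phi_I$ has orthonormal columns, their inner products with any fixed matrix $U$ are $O(\|U\|)$-sub-Gaussian. Let
$$E=S-F^\top F=Z'^\top F+(F+Z')^\top Z'' .$$
Apply the net bound to the first term, to the second term conditionally on $Z'$, and to $Z'$ itself. This gives
$$\mathbb E\|E\|_{\rm op}\lesssim\sqrt D\,\big(\|F\|+\sqrt k+\sqrt D\big)\lesssim\frac{\|F\|^2+k}t+tD .$$
By Weyl's inequality, $\sigma_{t+1}(S)\le\|F\|^2/t+\|E\|_{\rm op}$. With $P$ as in (9), we have $P_I=\Phi_IP\Phi_I^\top$, and so
$$\|\Delta_I(\Pi_I-P_I)\|_{\rm op}^2=\|(\mathrm{Id}-P)F^\top F(\mathrm{Id}-P)\|_{\rm op}\le\|(\mathrm{Id}-P)S\|_{\rm op}+\|E\|_{\rm op}.$$
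Take expectations, using (9) conditionally on $S$ and the bound $\|F\|\le\|\Delta_I\|$. ∎

### C.2. Error Bound in Proposition 7

Fix $M^\circ\in\mathsf{Row}$ with sorted version $A$, and put
$$\delta=\|\Delta\|,\qquad\eta=\|M-M^\circ\|,\qquad T^2=\delta^2+\eta^2+K^8\mathcal E .$$
By Lemma 10 and (F1), all pairwise distances among $H$, $B$, $M^\circ$ and $A$ are $O(T)$. Take $\widetilde X$ and $r(s)$ from Lemma 11, where $G\lesssim T$. Define
$$\Gamma=\|\Pi_{\mathcal L}\Delta\|^2+\mathbb E\sum_s\|P_{s,r(s)}\Delta_s\|^2 .$$
The first claim says that the algorithm gains a constant fraction of $\Gamma$. The second says that $\Gamma$ is large unless $H$ is already nearly as good as $M^\circ$.

**Claim 1.** $\mathbb E\|H^+-M\|^2\le\delta^2-\Gamma/8+O(T^2/K)$.

**Proof.** We have $H\in\mathcal L$, and $\dim\mathcal L\lesssim K\mathcal E$ by Lemma 9. So
$$\mathbb E\|H^{(1)}-M\|^2\le\delta^2-\|\Pi_{\mathcal L}\Delta\|^2+O(K\mathcal E).\tag{10}$$

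For $H^{(2)}$, fix a row $s$, abbreviate $P_r=P_{s,r}$, and write $y=\Delta_s+z$. Let
$$\xi=\sum_r\big(\|P_rz\|^2-u_r/4\big)_+ ,$$
where the sum is over scales. Each $P_r$ has rank at most $2r^2$ and is independent of $z$, so $\mathbb E\|P_rz\|^4\lesssim r^4$. Since $(x-u/4)_+\le x^2/u$, we get $\mathbb E\xi\lesssim\sum_rr^4/u_r\lesssim1$.

For every option $r$ we have $\|P_rz\|^2\le u_r/4+\xi$. We combine this with $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and the optimality of $\hat r$. For every option $r$,
$$\begin{aligned}
\|\Delta_s-P_{\hat r}y\|^2-\|\Delta_s\|^2&=-\|P_{\hat r}\Delta_s\|^2+\|P_{\hat r}z\|^2\\
&\le-\tfrac12\big(\|P_{\hat r}y\|^2-u_{\hat r}\big)+2\xi\\
&\le-\tfrac12\big(\|P_ry\|^2-u_r\big)+2\xi\\
&\le-\tfrac14\|P_r\Delta_s\|^2+u_r+3\xi .
\end{aligned}$$
Take $r=r(s)$, sum over rows, and use property 2 of Lemma 11:
$$\mathbb E\|H^{(2)}-M\|^2\le\delta^2-\tfrac14\,\mathbb E\sum_s\|P_{s,r(s)}\Delta_s\|^2+O(T^2/K).$$
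Average this with (10) and use convexity of the squared norm. ∎

**Claim 2.** $\delta^2-\eta^2\lesssim T\sqrt\Gamma+T^2/\sqrt K$.

**Proof.** Expanding $\eta^2=\|\Delta-(M^\circ-H)\|^2$ gives $\delta^2-\eta^2\le2\langle\Delta,M^\circ-H\rangle$. With $\Pi$ as in Lemma 9, write
$$M^\circ-H=(\Pi A-H)+\widetilde X+R,\qquad R=(A-\Pi A)+(X-\widetilde X).$$
Lemmas 9 and 11 give $\|R\|\lesssim T/\sqrt K$, $\|\Pi A-H\|\lesssim T$ and $\|\widetilde X\|\lesssim T$. So $\langle\Delta,R\rangle\lesssim T^2/\sqrt K$. Since $\Pi A-H\in\mathcal L$, we also have $\langle\Delta,\Pi A-H\rangle\lesssim T\sqrt\Gamma$.

It remains to treat $\widetilde X$. Sums over $(r,I)$ below range over blocks $I$ of scale $r$ that contain a row labeled $r$. Let $\widetilde X^{r,I}$ be $\widetilde X_I$ with the rows not labeled $r$ set to zero. Its rows lie in $W_I$, and its nuclear norm is at most $\sqrt{37r}\,\|\widetilde X^{r,I}\|$. Moreover $\sum_{r,I}\|\widetilde X^{r,I}\|^2=\|\widetilde X\|^2$. By Cauchy–Schwarz,
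$$\begin{aligned}
\langle\Delta,\widetilde X\rangle&=\sum_{r,I}\langle\Delta_IP_I,\widetilde X^{r,I}\rangle+\sum_{r,I}\langle\Delta_I(\Pi_I-P_I),\widetilde X^{r,I}\rangle\\
&\le\|\widetilde X\|\Big(\sum_s\|P_{s,r(s)}\Delta_s\|^2\Big)^{1/2}+\|\widetilde X\|\Big(\sum_{r,I}37r\,\|\Delta_I(\Pi_I-P_I)\|_{\rm op}^2\Big)^{1/2}.
\end{aligned}$$
By Lemma 12 and property 3 of Lemma 11, the expectation of the last sum is at most a constant times
$$\sum_rr\Big(\frac{\delta^2+n}{r^2}+r^2\cdot\frac{\mathcal E}{r^4}\Big)\lesssim\frac{T^2}K .$$
Taking expectations and applying Jensen's inequality proves the claim. ∎

Now put $\theta=K^{-1/2}$. Multiply Claim 2 by $\theta$ and use the AM–GM inequality to get
$$\theta(\delta^2-\eta^2)\le\Gamma/8+O(\theta^2T^2).$$
Together with Claim 1, this gives an absolute constant $C_1$ such that
$$\mathbb E\|H^+-M\|^2\le(1-\theta+C_1\theta^2)\,\delta^2+(\theta+C_1\theta^2)\,\eta^2+C_1K^7\mathcal E .$$
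Choose $K$ so large that $C_1\theta\le\epsilon/3$, and set $c=\theta-C_1\theta^2$. Then $\theta+C_1\theta^2\le(1+\epsilon)c$, and the error bound follows.

### C.3. Running Time in Proposition 7

ROUND, PARTITION and the projection onto $\mathcal L$ take time $O(Knd)$. We compute prefix sums of the rows of $B$, $Y-H$, $Y'-H$ and $Y''-H$ once. Steps 1 and 2 then cost $O(nd/u_r)$ at scale $r$, which sums to $O(nd)$.

We next show that $D_I\le2d^{3/4}$. If $w=u$, there are $d/u\le d^{3/4}$ grid clusters. Otherwise $w<2d^{1/4}$, and at most $(2r+1)\sqrt d$ intervals are cut. Since $u\ge r^6$, the number of grid clusters is then at most $d/w+(2r+1)\sqrt d\,w/u\le2d^{3/4}$.

We also have $D_I\le d/u\le d/r^6$. Hence
$$D_I\,r^4\le d^{2/3}D_I^{1/3}\lesssim d^{11/12}.$$
We apply $S_I$ in factored form. For one block, the power iteration, the orthonormalization and the scores in Step 4 then cost
$$O\big(|I|D_Ir^2\log d+D_Ir^4\big)=O\big(|I|\,d^{11/12}\log d\big).$$
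Over all blocks and scales this is $O(nd^{11/12}\log^2d)=O(nd)$. Finally, each row writes out only its selected correction, in time $O(d)$. This completes the proof of Proposition 7. ∎

## Appendix D. Completing the Analysis of the Full Algorithm

**Proof of Theorem 2.** Let $M^\circ$ be a nearest point to $M$ in $\mathsf{Row}$, and put $\eta=\|M^\circ-M\|$. All norms in this proof are those of $n\times d$ matrices. Let $\mathcal E_b=nb+\sqrt{ndb}$. If $b_0>d$, the zero matrix has squared error at most $nd\le\mathcal E_{b_0}$, which suffices for the conclusion below. So assume $b_0\le d$.

Consider one call to REFINE at resolution $b$, and condition on its input $H$. The matrix $\mathrm{Av}_bM^\circ$ belongs to the model, so Proposition 7 gives
$$\mathbb E\|H^+-\mathrm{Av}_bM\|^2\le(1-c)\|H-\mathrm{Av}_bM\|^2+c(1+\epsilon)\|\mathrm{Av}_bM^\circ-\mathrm{Av}_bM\|^2+C_\epsilon\mathcal E_b .$$
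Add $\|M-\mathrm{Av}_bM\|^2$ to both sides. By Pythagoras, and since $(1-c)+c(1+\epsilon)\ge1$,
$$\mathbb E\|H^+-M\|^2\le(1-c)\|H-M\|^2+c(1+\epsilon)\|\mathrm{Av}_bM^\circ-M\|^2+C_\epsilon\mathcal E_b .$$
By (F3), $\|\mathrm{Av}_bM^\circ-M\|^2\le(1+\epsilon)\eta^2+(1+1/\epsilon)nb$. So the excess error $e=\mathbb E\|H-M\|^2-(1+\epsilon)^2\eta^2$ obeys
$$e^+\le(1-c)\,e+C'_\epsilon\,\mathcal E_b .$$

Choose $h$ with $(1-c)^h\le1/4$, and put $C''=\max(1,2C'_\epsilon/c)$. Initially $e\le nd\le C''\mathcal E_{2d}$. Suppose that $e\le C''\mathcal E_{2b}\le2C''\mathcal E_b$ before resolution $b$. After its $h$ calls,
$$e\le\tfrac12C''\mathcal E_b+(C'_\epsilon/c)\,\mathcal E_b\le C''\mathcal E_b .$$
By induction the final excess is at most $C''\mathcal E_{b_0}$. Since $b_0\le12h/\lambda$, this is $O_\epsilon(n/\lambda+\sqrt{nd/\lambda})$.

Divide by $nd$, undo the reductions of Section 2.1, and replace $\epsilon$ by $\epsilon/3$. This gives the stated error. Resolution $b$ takes time $O_\epsilon(nd/b)$, and forming the batches and the output takes time $O_\epsilon(nd)$. ∎

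Theorem 1 is the case $d=n$, $\epsilon=1$ and $M\in\mathsf{Row}$, after discarding any observations beyond the first $n^2$.

**Proof of Corollary 3.** Apply ROUND to the estimate and then delete the padding. By Lemma 10, this gives $\widetilde M\in\mathsf{Row}$ with the error bound of Theorem 2, up to a constant. Let $\hat\pi$ be the order that sorts $\widetilde M$. By (F1),
$$\|M_{\hat\pi}-A\|\le\|M_{\hat\pi}-\widetilde M_{\hat\pi}\|+\|\widetilde M_{\hat\pi}-A\|\le2\|M-\widetilde M\|.\qquad∎$$

**Proof of Corollary 4.** If $N\le4n$, output zero. Otherwise apply Theorem 2.2 of Pilliat et al. (2024) to $M^\top$. At sampling intensity $\lambda\in[1/n,1]$, it gives in polynomial time an ordering of the columns of $M$. The expected squared distance between $M$ in this order and $M$ in the correct column order is at most
$$\mathrm{polylog}(nd)\,\big(d^{2/3}n^{1/2}\lambda^{-5/6}+d/\lambda\big).$$
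For $d\le n^{3/4-\alpha}$ this is $O_\alpha(n/\lambda)$.

Run this procedure with $\lambda=N/(4nd)$ on the first half of the data, Poissonized as in Section 2.1. The reordered matrix is then at expected squared distance $O_\alpha(n/\lambda)$ from $\mathsf{Row}$. Apply Theorem 2 to it with the second half of the data. Since $N\le n^2$, we have $1/\sqrt N\le n/N$. ∎

**Remark 13.** The matching lower bounds are standard applications of Assouad's lemma (compare Chatterjee et al., 2018; Mao et al., 2020).

For $N\ge n$, let each row be constant, equal to either $\frac12$ or $\frac12+\frac14\sqrt{n/N}$.

For $n^2\le N\le\min(n^4,nd)$, let $q=\lceil N^{1/4}\rceil$. Cut the matrix into a $q\times q$ grid of nearly equal cells, and give cell $(a,b)$ the value $\frac14+(a+b-2+\beta_{ab})/(4q)$ with $\beta_{ab}\in\{0,1\}$.

Both families lie in $\mathsf{Row}$. In each, changing one binary choice changes the law of the Bernoulli data by $O(1)$ in Kullback–Leibler divergence. The resulting lower bounds on the average squared error are $\Omega(n/N)$ and $\Omega(1/\sqrt N)$, respectively.
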